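\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{korr}[theo]{Corollary}
\newtheorem{remarks}[theo]{Remarks}
\newtheorem{lem}{Lemma}[section]
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\oP}{\overline{\Phi}}
\newcommand{\oG}{\overline{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1}.\ }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large The Classical Gumbel Limit for Gaussian Maxima\\[2pt] is Preserved by Independent Random Contraction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: Multiply a standard stationary Gaussian sequence by iid non-negative factors which are independent of it and have upper endpoint 1. We prove that if the original maxima obey the Gumbel law with the norming of the independent case, then so do the contracted maxima. No further condition on the correlation function $\rho$ or on the factors is needed. The converse holds for all such sequences exactly when the factors have an atom at 1. The proofs use a two-sided bound which is uniform over all correlation matrices and also covers unbounded factors. For contractions we further obtain the almost sure limit theorem when $\rho(n)\ln n\,\ln\ln\ln n\to0$, and show that boundedness of this product is not enough.

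\section{Introduction and Main Result}

Let $X$ be an $N(0,1)$ random variable with distribution function $\Phi$ and density $\varphi$. Let $X_n,n\ge1$ be a standard stationary Gaussian sequence (ssGs), that is, a stationary Gaussian sequence with $N(0,1)$ marginals, and put $\rho(h)=\E X_1X_{1+h}$ and $M_n=\max_{i\le n}X_i$. By the classical Gumbel limit we mean the relation
\begin{equation}\label{gum}
\lim_{n\to\infty}\sup_{x\in\R}\left|\pk{M_n\le \sqrt{2\ln n}+\frac{x-\frac12\ln(4\pi\ln n)}{\sqrt{2\ln n}}}-\Lambda(x)\right|=0,\qquad \Lambda(x)=\exp(-e^{-x}).
\end{equation}
It holds in the independent case and, by Berman (1964), whenever
\begin{equation}\label{berman}
\lim_{n\to\infty}\rho(n)\ln n=0.
\end{equation}

Throughout, $S,S_n,n\ge1$ are iid non-negative random variables with $\pk{S>0}>0$, independent of all Gaussian variables. We write $G$ for the distribution function of $SX$, and set $\oG=1-G$, $\oP=1-\Phi$ and $M_n^*=\max_{i\le n}S_iX_i$. If the upper endpoint of $S$ is 1, we call $S$ a {\it contraction}. Theorem 1.1 of Hashorva and Weng (2015), which treats independent $X_i$, states in an equivalent form that for every contraction
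\begin{equation}\label{tail}
n\oG(a_nx+b_n)\to e^{-x},\quad x\in\R,\qquad\text{where}\quad b_n=1/a_n=G^{-1}(1-1/n)\sim\sqrt{2\ln n}.
\end{equation}
(The finitely many pairs $a_n,b_n$ with $G^{-1}(1-1/n)\le0$ may be chosen arbitrarily.) Their main result, Theorem 1.2, gives for an ssGs
\begin{equation}\label{gumstar}
\lim_{n\to\infty}\sup_{x\in\R}\bigl|\pk{M_n^*\le a_nx+b_n}-\Lambda(x)\bigr|=0
\end{equation}
under two hypotheses. The first, their Assumption A, places the survival function of $S$ between two survival functions that are regularly varying at 1, with indices $\gamma_1\le\gamma_2$. The second is $\rho(n)(\ln n)^{1+\Delta}\to0$ for some $\Delta>2(\gamma_2-\gamma_1)$. Hashorva and Weng (2014) developed the underlying comparison inequality for factors with power or Weibull-type tails.

More follows from the work of H\"usler (1983) on non-constant boundaries, see also Chapter 6 of Leadbetter et al.\ (1983). Applied conditionally on the factors, it yields \eqref{gumstar} for every contraction under \eqref{berman}. All these arguments estimate a normal comparison sum, and so they need a quantitative hypothesis on $\rho$. We show that \eqref{gum} itself suffices, whatever the reason for its validity.

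The idea is to compare $M_n^*$ with $M_n$ instead of with an independent sample. For $\tau>0$ and large $n$ define positive levels $u_n=u_n(\tau)$ and $u_n^*=u_n^*(\tau)$ by
$$n\oP(u_n)=n\oG(u_n^*)=\tau .$$
Our first result needs neither stationarity nor boundedness of $S$.

\begin{theo}\label{th1}
Let $\tau>0$. There is a sequence $\ve_n\to0$, depending only on $\tau$ and the law of $S$, such that for all large $n$ and every Gaussian vector $(X_1,\dots,X_n)$ with $N(0,1)$ components
\begin{equation}\label{sand}
e^{-\tau}-\ve_n\le\pk{M_n^*\le u_n^*}\le\pk{M_n\le u_n}+\ve_n .
\end{equation}
If $S$ is a contraction, one can take $\ve_n=O\bigl(\ln(u_n/u_n^*)+\ln\ln n/\ln n\bigr)$.
\end{theo}

Our main result is the following.

\begin{theo}\label{th2}
i) If an ssGs satisfies \eqref{gum}, then it satisfies \eqref{gumstar} for every contraction $S$.\\
ii) If an ssGs satisfies \eqref{gumstar} for one contraction with $\pk{S=1}>0$, then it satisfies \eqref{gum}.\\
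iii) There is an ssGs which violates \eqref{gum} and satisfies \eqref{gumstar} for every contraction with $\pk{S=1}=0$.
\end{theo}

Section 2 comments on these theorems and treats almost sure convergence. All proofs are in Section 3.

\section{Discussion and Extensions}

Since $S=1$ is a contraction, \eqref{gum} is necessary and sufficient for \eqref{gumstar} to hold for all contractions. Every criterion for \eqref{gum} is therefore also a criterion for \eqref{gumstar}. Examples are \eqref{berman}, Berman's other condition $\sum_n\rho^2(n)<\infty$, and the averaged condition of Leadbetter et al.\ (1978). The factor may be far from Assumption A, for instance $\pk{S>1-t}=e^{1-1/t}$, $t\in(0,1]$.

When all correlations are non-negative, the lower bound in \eqref{sand} follows from Slepian's inequality, and the upper bound is an instance of the extremality of parallel half-spaces studied by Isaksson and Mossel (2012) and Neeman (2014). For $S=1$ a sharp non-asymptotic lower bound is given by the simplex comparison of Mulgund (2026). We do not use these results. The main point of Theorem \ref{th1} is that negative correlations, however they are arranged, change the upper bound by only $o(1)$.

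For factors which need not be bounded we obtain the following.

\begin{korr}\label{cor}
If an ssGs satisfies \eqref{gum}, then for every $S\ge0$ with $\pk{S>0}>0$
$$\lim_{n\to\infty}\sup_{y\in\R}\bigl|\pk{M_n^*\le y}-G^n(y)\bigr|=0,$$
and for each $\tau>0$ the number of $i\le n$ with $S_iX_i>u_n^*(\tau)$ converges in distribution to the Poisson law with mean $\tau$.
\end{korr}

We turn to the logarithmic averages
$$A_n(x)=\frac1{\ln n}\sum_{k=1}^n\frac1k\,\I(M_k^*\le a_kx+b_k),$$
where $\I$ denotes an indicator. For independent observations their almost sure convergence is due to Cheng et al.\ (1998) and Fahrner and Stadtm\"uller (1998). For an ssGs and $S=1$, Cs\'aki and Gonchigdanzan (2002) proved it when $\rho(n)\ln n\,(\ln\ln n)^{1+\epsilon}=O(1)$ for some $\epsilon>0$. Theorem 2.1 of Hashorva and Weng (2015) covers contractions under Assumption A, with a further factor $(\ln n)^\Delta$ in this condition. The correct rate involves a triple logarithm.

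\begin{theo}\label{th3}
i) If an ssGs satisfies
\begin{equation}\label{triple}
\lim_{n\to\infty}\rho(n)\ln n\,\ln\ln\ln n=0,
\end{equation}
then $A_n(x)\to\Lambda(x)$ almost surely, for every contraction $S$ and every $x\in\R$.\\
ii) For every $c>0$ there is an ssGs with non-negative, non-increasing $\rho$ and
$$\limsup_{n\to\infty}\rho(n)\ln n\,\ln\ln\ln n\le c$$
such that $\limsup_{n\to\infty}A_n(x)>\Lambda(x)$ almost surely, for every contraction $S$ and every $x\in\R$.
\end{theo}

\begin{remarks}
i) Already for $S=1$, condition \eqref{triple} is weaker than that of Cs\'aki and Gonchigdanzan (2002).\\
ii) The sequences in Theorem \ref{th3} ii) satisfy \eqref{berman}. Thus Berman's condition implies the weak limit theorem but not the almost sure one. The obstruction is a slowly changing Gaussian shift, as in Mittal and Ylvisaker (1975), which here tends to zero in probability but not almost surely.
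\end{remarks}

\section{Proofs of the Main Results}

Below, $C$ denotes positive constants that do not depend on $n$. We use the standard estimates
\begin{equation}\label{mills}
\frac{\varphi(t)}{\oP(t)}\le t+\frac1t\quad(t>0),\qquad \frac{\oP(t')}{\oP(t)}\le e^{-(t'^2-t^2)/2}\quad(0\le t\le t').
\end{equation}
Fix $\tau>0$ and a Gaussian vector $(X_1,\dots,X_n)$ with $N(0,1)$ components and correlations $\rho_{ij}$. Abbreviate $u=u_n$ and $u^*=u_n^*$. For a bounded measurable $g\ge0$ with $\E g(X)>0$ put
$$Q(g)=\E\prod_{i=1}^n\bigl(1-g(X_i)\bigr),\qquad R(g)=\E\exp\Bigl(-\sum_{i=1}^ng(X_i)\Bigr),\qquad \mu_g(dx)=\frac{g(x)\varphi(x)\,dx}{\E g(X)} .$$
If $g$ and $h$ take values in $[0,1]$, then comparing the products factor by factor gives
\begin{equation}\label{QR}
0\le R(g)-Q(g)\le n\E g^2(X),\qquad |Q(g)-Q(h)|\le n\E|g(X)-h(X)|.
\end{equation}

Let $\mathcal G$ be the class of functions $g(x)=\pk{T<x}$, with $T$ a random variable in $[0,\infty]$, for which $n\E g(X)=n\E\oP(T)=\tau$. We need two examples:
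$$g^*(x)=\pk{Sx>u^*},\qquad h_v(x)=p_v\,\I(x>v),\quad\text{where } p_v=\frac{\tau}{n\oP(v)},\ v\ge0 .$$
The function $g^*$ belongs to $\mathcal G$, with $T=u^*/S$, and $h_v\in\mathcal G$ for $v\le u$. Moreover,
$$Q(g^*)=\pk{M_n^*\le u^*},\qquad Q(h_u)=\pk{M_n\le u}.$$

\begin{lem}\label{lem1}
Let $g,h\in\mathcal G$, and let $(U,V)$ be any pair with marginal laws $\mu_g$ and $\mu_h$. Then
\begin{equation}\label{comp}
Q(g)-Q(h)\le\tau\,\pk{U>V}+\tau\,\E\Bigl[\min\bigl(1,\tau\ln(V/U)\bigr)\I(U\le V)\Bigr].
\end{equation}
Suppose further that $g$ vanishes on $(-\infty,v]$ for some $v>0$, and that $g\ge h$ to the left of some point and $g\le h$ to its right. Then
\begin{equation}\label{cross}
Q(g)\le Q(h)+\tau^2\ln\frac{u+1/u}{v}.
\end{equation}
\end{lem}

\proofof{Lemma \ref{lem1}}
As in Lindeberg's method, we exchange one factor at a time. For fixed $i$ the variables $Y_j=X_j-\rho_{ij}X_i$, $j\ne i$, are jointly independent of $X_i$. Let $f_j=g$ for $j<i$ and $f_j=h$ for $j>i$, and set
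$$\psi_i(x)=\E\prod_{j\ne i}\bigl(1-f_j(Y_j+\rho_{ij}x)\bigr)\in[0,1].$$
Telescoping gives
$$Q(g)-Q(h)=\sum_{i=1}^n\E\bigl[(h-g)(X_i)\psi_i(X_i)\bigr]=\frac\tau n\sum_{i=1}^n\E\bigl[\psi_i(V)-\psi_i(U)\bigr].$$
Hence \eqref{comp} follows once we show that
\begin{equation}\label{psi}
\psi_i(y)-\psi_i(x)\le\tau\ln(y/x),\qquad 0<x\le y .
\end{equation}
For numbers in $[0,1]$ we have $\prod\alpha_j-\prod\beta_j\le\sum(\alpha_j-\beta_j)^+$. Since each $f_j$ is non-decreasing,
$$\psi_i(y)-\psi_i(x)\le\sum_{j:\,\rho_{ij}<0}\E\bigl[f_j(Y_j+\rho_{ij}x)-f_j(Y_j+\rho_{ij}y)\bigr].$$
A term with $\rho_{ij}=-1$ is zero, because then $Y_j=0$. Let $\rho_{ij}=-r\in(-1,0)$ and $s=\sqrt{1-r^2}$. For $t,w\ge0$ we have $w\varphi(t/s+w)\le w\varphi(t+w)\le\oP(t)$. Taking $w=rz/s$, we get
$$\pk{Y_j-rx>t}-\pk{Y_j-ry>t}=\int_x^y\frac{rz}s\,\varphi\Bigl(\frac{t+rz}s\Bigr)\frac{dz}z\le\oP(t)\ln\frac yx .$$
Integrate over $t$ with respect to the law of the variable $T$ that represents $f_j$. The $j$th term is then at most $(\tau/n)\ln(y/x)$, which proves \eqref{psi}.

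Under the additional assumptions $\mu_g$ is stochastically smaller than $\mu_h$, so we may take $v\le U\le V$. Since $h\ge h_u$ on $(-\infty,u]$ and $h\le h_u$ on $(u,\infty)$, the law $\mu_h$ is in turn stochastically smaller than $\mu_{h_u}$. Thus $\E V\le\varphi(u)/\oP(u)\le u+1/u$, and \eqref{cross} follows from \eqref{comp} and Jensen's inequality. \QED

Lemma \ref{lem1} suffices for contractions. For unbounded factors, levels far below $u$ also matter.

\begin{lem}\label{lem2}
We have $Q(h_v)\le Q(h_u)+o(1)$ as $n\to\infty$, uniformly in $v\in[0,u]$ and in the correlation matrix.
\end{lem}

\proofof{Lemma \ref{lem2}}
Take arbitrary sequences of correlation matrices and of levels $v=v_n\in[0,u]$. Passing to subsequences, we may assume that $v/u$ converges and that $v$ either is bounded or tends to infinity. If $v/u\to1$, then \eqref{cross} gives the claim. This applies to $w=u-1$, and $p_w\to0$ by \eqref{mills}. So \eqref{QR} yields $R(h_w)\le Q(h_w)+\tau p_w\le Q(h_u)+o(1)$. In the remaining cases it is therefore enough to prove
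\begin{equation}\label{goal}
Q(h_v)\le R(h_w)+o(1).
\end{equation}

{\it Case 1: $v\to\infty$ and $\lim v/u<1$.} For large $n$ we have $r=(v+\sqrt v)/w<1$. Put
$$f(x)=\E h_w\bigl(rx+\sqrt{1-r^2}X\bigr).$$
This function is continuous and increasing, with $0\le f\le p_w$ and $n\E f(X)=\tau$. If $(X_i')$ is an independent copy of $(X_i)$, then $(rX_i+\sqrt{1-r^2}X_i')$ has the same law as $(X_i)$. Jensen's inequality, conditionally on $(X_i)$, gives $R(h_w)\ge R(f)\ge Q(f)$.

By the symmetry of the bivariate normal law, $\mu_f$ is the law of $rW+\sqrt{1-r^2}X$, where $W$ has law $\mu_{h_w}$ and is independent of $X$. This variable equals $v+\sqrt v+O_P(1)$. In particular $\kappa=\mu_f((0,\infty))\to1$. So $f_+(x)=f(x)\I(x>0)/\kappa$ belongs to $\mathcal G$ for large $n$, and $|Q(f_+)-Q(f)|\le2\tau(1-\kappa)\to0$ by \eqref{QR}. Variables $U$ and $V$ with laws $\mu_{h_v}$ and $\mu_{f_+}$ satisfy $U=v+O_P(1)$ and $V=v+\sqrt v+O_P(1)$. Thus $\pk{U>V}\to0$ and $V/U\to1$ in probability. Now \eqref{comp} gives $Q(h_v)\le Q(f_+)+o(1)$, and \eqref{goal} follows.

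{\it Case 2: $v$ is bounded.} Fix an integer $d\ge2$. The correlation matrix has at most $d$ eigenvalues larger than $n/d$. Splitting these off, we may write $X_i=\langle e_i,Z\rangle+Y_i$, where $Z$ is standard normal in $\R^d$, $|e_i|\le1$, and $(Y_i)$ is a centred Gaussian vector independent of $Z$ with $\sum_{i,j}(\E Y_iY_j)^2\le n^2/d$. Let $J=\{i:|e_i|^2\le1/d\}$. By the Cauchy--Schwarz inequality, $\sum_{i,j\in J}|\rho_{ij}|\le2n^2/\sqrt d$.

The Hermite expansion gives $|\mathrm{Cov}(h_v(X_i),h_v(X_j))|\le|\rho_{ij}|p_v^2$ (Gebelein's inequality), and $p_v=O(1/n)$. Hence $\sum_{i\in J}h_v(X_i)$ has mean $\tau|J|/n$ and variance at most $C/\sqrt d$, with $C$ independent of $d$. It follows that
$$Q(h_v)\le\E\exp\Bigl(-\sum_{i\in J}h_v(X_i)\Bigr)\le e^{-\tau|J|/n}+Cd^{-1/4}.$$
On the other hand, since $w\sim\sqrt{2\ln n}$,
$$\pk{X_i>w\text{ for some }i\notin J}\le\pk{|Z|>\sqrt w}+n\oP\Bigl(\frac{w-\sqrt w}{\sqrt{1-1/d}}\Bigr)\to0 .$$
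By Jensen's inequality,
$$R(h_w)\ge\E\exp\Bigl(-\sum_{i\in J}h_w(X_i)\Bigr)-o(1)\ge e^{-\tau|J|/n}-o(1).$$
Letting $n\to\infty$ and then $d\to\infty$ proves \eqref{goal}. \QED

\proofof{Theorem \ref{th1}}
If $S$ is bounded, we may rescale it to a contraction. Then $u^*\le u$, and $u^*\sim u$ by \eqref{tail}. As $g^*$ vanishes on $(-\infty,u^*]$, inequality \eqref{cross} gives the upper bound
$$Q(g^*)\le Q(h_u)+\tau^2\ln\frac{u+1/u}{u^*}.$$
For $0<v\le u^*$ the difference $h_v-g^*$ is zero on $(-\infty,v]$ and non-increasing on $(v,\infty)$. So \eqref{cross} also gives
\begin{equation}\label{thin}
\E(1-p_v)^{N(v)}=Q(h_v)\le Q(g^*)+\tau^2\ln\frac{u+1/u}v,\qquad N(v)=\sum_{i=1}^n\I(X_i>v).
\end{equation}
Choose $v=\min(u^*,\sqrt{u^2-4\ln u})$, so that $p_v\le u^{-2}$ by \eqref{mills}. By Jensen's inequality the left-hand side of \eqref{thin} is at least $(1-p_v)^{\tau/p_v}=e^{-\tau}+O(u^{-2})$. This proves \eqref{sand} with the stated rate.

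Now let $S$ be unbounded. For each $K>0$ we have $\oG(y)\ge\pk{S>K}\oP(y/K)$, $y>0$, and therefore $u^*/u\to\infty$. Hence $g^*(u+1)\to0$, and
\begin{equation}\label{small}
n\E\,g^*(X)^2\le\tau g^*(u+1)+n\oP(u+1)\to0 .
\end{equation}
Since $R(g^*)\ge e^{-\tau}$ by Jensen's inequality, the lower bound follows from \eqref{QR}.

For the upper bound let $T=u^*/S$. Then $\nu(dv)=p_v^{-1}\pk{T\in dv}$ is a probability measure on $(0,\infty)$, and $g^*=\int h_v\,\nu(dv)$. We have $R(h_v)\le Q(h_v)+\tau p_v$ for $v\le u$, and $R(h_v)\le1<p_v$ for $v>u$. The convexity of $R$ and Lemma \ref{lem2} yield
$$Q(g^*)\le R(g^*)\le\int R(h_v)\,\nu(dv)\le Q(h_u)+o(1)+(1+\tau)\int\min(1,p_v)\,\nu(dv).$$
The last integral is at most $\pk{T<u+1}+1/p_{u+1}=g^*(u+1)+1/p_{u+1}$, which tends to 0. None of the error bounds depends on the correlation matrix. \QED

The next proofs use a bound for pairs. Let $g(x)=\pk{T<x}$ with $T\ge v>0$, and let $(X,X')$ be Gaussian with $N(0,1)$ components and correlation $r\in[0,1]$. Then
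\begin{equation}\label{pair}
\E g(X)g(X')\le2e^{-(1-r)v^2/4}\,\E g(X).
\end{equation}
Indeed, take $T$ independent of $(X,X')$ and let $T'$ be a further independent copy. The left-hand side equals $\pk{X>T,X'>T'}$, which is at most $2\pk{\min(X,X')>T}$. For $t\ge v$, \eqref{mills} gives
$$\pk{\min(X,X')>t}\le\pk{X+X'>2t}=\oP\bigl(t\sqrt{2/(1+r)}\bigr)\le e^{-(1-r)v^2/4}\,\oP(t).$$

\proofof{Theorem \ref{th2}}
We have $|\pk{M_n^*\le y}-\pk{M_n^*\le y'}|\le n|\oG(y)-\oG(y')|$. By \eqref{tail} and the continuity of $\Lambda$, relation \eqref{gumstar} is thus equivalent to $\pk{M_n^*\le u_n^*(\tau)}\to e^{-\tau}$ for all $\tau>0$. Likewise, \eqref{gum} is equivalent to $\pk{M_n\le u_n(\tau)}\to e^{-\tau}$ for all $\tau>0$. So i) follows from Theorem \ref{th1}.

ii) Let $c=\pk{S=1}>0$. Dominated convergence gives $\oG(y)\sim c\oP(y)$ as $y\to\infty$. Fix $\lambda>0$ and $p\in(0,c)$, and put $\tau=p\lambda$ and $v=u_n(\lambda)$, so that $p_v=p$. Since $n\oP(u_n^*(\tau))\to\tau/c<\lambda$, we have $v\le u_n^*(\tau)$ for large $n$. Then \eqref{thin} and \eqref{gumstar} give
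$$\limsup_{n\to\infty}\E(1-p)^{N(v)}\le e^{-p\lambda}.$$
The lower bound in \eqref{sand}, applied to Bernoulli factors with mean $p$, shows that the lower limit is at least $e^{-p\lambda}$. The variables $N(v)$ do not depend on $p$, and they are tight because their mean is $\lambda$. A generating function is determined by its values on an interval, so every subsequential limit law of $N(v)$ is Poisson with mean $\lambda$. Hence $\pk{M_n\le u_n(\lambda)}=\pk{N(v)=0}\to e^{-\lambda}$.

iii) We use a generalised Riesz product as spectral measure. Put $L_k=2^{2^k}$ and $q_k=2^{L_k}$, $k\ge1$. Since $2\sum_{l<k}L_lq_l<q_k$, an integer $h$ has at most one finite representation $h=\sum_lj_lq_l$ with integers $|j_l|<L_l$, and $|h|>q_k/2$ if $j_k\ne0$. Define
$$\rho(h)=\prod_l\Bigl(1-\frac{|j_l|}{L_l}\Bigr)$$
for such $h$, and $\rho(h)=0$ for all other $h$. Let $K_l\ge0$ be the Fej\'er kernel with Fourier coefficients $(1-|j|/L_l)^+$. The Fourier coefficients of $\prod_{l\le k}K_l(q_l\theta)$ converge to $\rho$ as $k\to\infty$. Thus $\rho$ is the correlation function of an ssGs.

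Take $n=2q_k$, $\tau=1/10$ and $r=\rho(q_k)=1-1/L_k$. Then $u^2\sim2L_k\ln2$, and
$$\pk{X_{1+q_k}>u\mid X_1>u}\ge\oP\Bigl(u\sqrt{\frac{1-r}{1+r}}\Bigr)\to\oP(\sqrt{\ln2})>\frac17 .$$
Summing over the pairs $(X_i,X_{i+q_k})$, $i\le q_k$, we get $\pk{M_n>u}\le13\tau/14<1-e^{-\tau}$ for large $k$. So \eqref{gum} fails.

Now let $\tau>0$ be arbitrary and let $S$ be a contraction with $\pk{S=1}=0$. Since $u^*\sim u$, we have $g^*(u+1)\to0$, and so $\delta_n=n\E\,g^*(X)^2\to0$ as in \eqref{small}. Define $k$ by $q_k/2<n\le q_{k+1}/2$. For large $n$ we have $(u^*)^2\ge L_k$. The geometric mean of the Cauchy--Schwarz bound and \eqref{pair} gives
$$n\E g^*(X_i)g^*(X_{i+h})\le\sqrt{2\tau\delta_n}\;e^{-(1-\rho(h))L_k/8}.$$
Lags with $\rho(h)=0$ contribute no covariance. The other lags with $|h|<n$ involve only $q_1,\dots,q_k$, so there are at most $2^kL_k^2$ of them. Each of them either is of the form $j_kq_k$, with $(1-\rho(h))L_k=|j_k|$, or satisfies $(1-\rho(h))L_k\ge L_k/L_{k-1}=L_{k-1}$. Consequently
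$$\mathrm{Var}\sum_{i=1}^ng^*(X_i)\le\sqrt{2\tau\delta_n}\Bigl(\sum_{j\in\mathbb Z}e^{-|j|/8}+2^kL_k^2e^{-L_{k-1}/8}\Bigr)\to0 .$$
Thus $R(g^*)\to e^{-\tau}$, and $Q(g^*)\to e^{-\tau}$ by \eqref{QR}. This is \eqref{gumstar}. \QED

\proofof{Corollary \ref{cor}}
By Theorem \ref{th1}, both $\pk{M_n^*\le y}$ and $G^n(y)$ tend to $e^{-\tau}$ along $y=u_n^*(\tau)$, for every $\tau>0$. Both are monotone in $y$, so a finite grid of values of $\tau$ gives the uniform statement. Let $N_n^*$ be the number of exceedances of $u_n^*(\tau)$. Multiplying the $S_i$ by independent Bernoulli variables with mean $p\in(0,1)$ and applying Theorem \ref{th1} again, we get $\E(1-p)^{N_n^*}\to e^{-p\tau}$. This proves the Poisson limit. \QED

For Theorem \ref{th3} we quote two inequalities for Gaussian vectors with $N(0,1)$ components. The first is the Normal Comparison Lemma (Leadbetter et al.\ (1983), Theorem 4.2.1). If $Y^0,Y^1$ have correlations $r^0_{ij},r^1_{ij}$ with $\bar r_{ij}=\max(|r^0_{ij}|,|r^1_{ij}|)\le\sigma<1$ for $i\ne j$, then for all levels $t_i$
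\begin{equation}\label{ncl}
\pk{Y_i^1\le t_i\ \forall i}-\pk{Y_i^0\le t_i\ \forall i}\le C_\sigma\sum_{i<j}(r^1_{ij}-r^0_{ij})^+\exp\Bigl(-\frac{t_i^2+t_j^2}{2(1+\bar r_{ij})}\Bigr).
\end{equation}
The second is the Gaussian H\"older inequality (Chen et al.\ (2015), Theorem 1). If all eigenvalues of the correlation matrix of $Y$ are at most $p$, then for measurable $f_i\ge0$
\begin{equation}\label{holder}
\E\prod_if_i(Y_i)\le\prod_i\bigl(\E f_i^p(X)\bigr)^{1/p}.
\end{equation}
The usual variance bound for $A_n(x)$ is too weak under \eqref{triple}, so we estimate moments of order $\ln\ln\ln n$.

\begin{lem}\label{lem3}
Let $S$ be a contraction. For each $n$ in an infinite set of integers, let $A_n(x)$ be computed from an ssGs with correlation function $\rho_n$. Suppose that $|\rho_n(h)|\le\sigma<1$ for all $n$ and all $h\ge1$, and that for every $\alpha>0$
$$\ln n\,\ln\ln\ln n\,\sup_{h\ge n^\alpha}|\rho_n(h)|\to0 .$$
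Then $\pk{|A_n(x)-\Lambda(x)|>\delta}=O((\ln\ln n)^{-2})$ for all $x\in\R$ and $\delta\in(0,1)$.
\end{lem}

\proofof{Lemma \ref{lem3}}
We may assume $\sigma\ge1/2$. Put $\ell=\ln n$, $\tau=e^{-x}$, $y_k=a_kx+b_k$ and $\eta=\delta/4$. Below, $k$ ranges over the integers in $[n^\eta,n]$, and all estimates are uniform in such $k$. Let $\pi$ be the probability distribution on these integers with $\pi(k)$ proportional to $1/k$. Define
$$I_k=\{i:k/\ell<i\le k\},\qquad E_k=\{S_iX_i\le y_k\ \forall i\in I_k\},\qquad Z=\sum_k\pi(k)\I(E_k).$$
The variable $Z'=\sum_k\pi(k)\I(M_k^*\le y_k)$ satisfies $|A_n(x)-Z'|\le\eta+o(1)$ and $Z'\le Z$. Also $\E(Z-Z')\le\max_k(k/\ell)\oG(y_k)=O(1/\ell)$. So it suffices to prove $\pk{|Z-e^{-\tau}|>\eta}=O((\ln\ell)^{-2})$.

Let $m=\lceil2\ln\ln\ell/\ln(1+\eta/2)\rceil$. We claim that
\begin{equation}\label{mom}
\E Z^m\le(e^{-\tau}+o(1))^m,\qquad\E(1-Z)^m\le(1-e^{-\tau}+o(1))^m .
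\end{equation}
Given \eqref{mom}, Markov's inequality bounds the probability in question by $2(1+\eta/2)^{-m}\le2(\ln\ell)^{-2}$ for large $n$, as required.

Since $\ln\ell/m\to\infty$, an additive error $O(\ell^{-1/3})$ is of the form $(o(1))^m$ and does not affect \eqref{mom}. Draw $m$ independent indices from $\pi$. Outside an event of probability $O(m^2\ln\ell/\ell)$, any two of them differ by a factor of at least $2\ell$. It is therefore enough to show, uniformly over sets $\mathcal K$ of $m$ indices separated in this way, that
\begin{equation}\label{two}
\mathbb P\Bigl(\bigcap_{k\in\mathcal K}E_k\Bigr)\le(e^{-\tau}+o(1))^m,\qquad
\mathbb P\Bigl(\bigcap_{k\in\mathcal K}E_k^c\Bigr)\le(1-e^{-\tau}+o(1))^m .
\end{equation}

{\it Step 1: a comparison estimate.} Set
$$\alpha=\frac{\eta(1-\sigma)}{2(1+\sigma)},\qquad\epsilon=\ell^{-2}+\sup_{h\ge n^\alpha}|\rho_n(h)|,\qquad\text{so that}\quad\epsilon\ell m\to0 .$$
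Call a pair $i\ne j$ {\it far} if $|i-j|\ge n^\alpha$. The blocks $I_k$, $k\in\mathcal K$, are at distance at least $n^\eta$ from each other, so pairs from different blocks are far. Splitting according to whether $S\ge1/2$, and using \eqref{mills} and \eqref{tail}, we find
$$\E e^{-(y_k/S)^2/2}\le Cy_k\oG(y_k)+e^{-2y_k^2}\le C\sqrt\ell/k .$$
By Jensen's inequality, $\E\exp\bigl(-(y_k/S)^2/(2+2r)\bigr)\le C\sqrt\ell\,k^{-1/(1+r)}$ for $r\in[0,1]$.

Write $E_k(Y)$ for the event $E_k$ with $Y_i$ in place of $X_i$. Let $Y^0,Y^1$ be as in \eqref{ncl}, with $\bar r_{ij}\le\epsilon$ for far pairs. Apply \eqref{ncl} conditionally on the factors, with $t_i=y_k/S_i$ for $i\in I_k$. The block $I_k$ contains at most $kn^\alpha$ pairs that are not far, and $kn^\alpha k^{-2/(1+\sigma)}\le n^{-\alpha}$. For the far pairs we use $\sum_{k\in\mathcal K}k^{1-1/(1+\epsilon)}\le mn^\epsilon\le Cm$. Hence, for every $\mathcal J\subset\mathcal K$,
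\begin{equation}\label{blocks}
\mathbb P\Bigl(\bigcap_{k\in\mathcal J}E_k(Y^1)\Bigr)-\mathbb P\Bigl(\bigcap_{k\in\mathcal J}E_k(Y^0)\Bigr)\le C\ell mn^{-\alpha}+C\ell m^2\max_{\text{far pairs}}(r^1_{ij}-r^0_{ij})^+ .
\end{equation}

{\it Step 2: the first bound in \eqref{two}.} Let $\xi,\hat X_1,\hat X_2,\dots$ be iid $N(0,1)$ and independent of everything else. Take $Y_i^1=X_i$ and $Y_i^0=\sqrt{1-\epsilon}\,\hat X_i+\sqrt\epsilon\,\xi$. The last term of \eqref{blocks} then vanishes. Put $\zeta=(\epsilon\ell m)^{1/4}\to0$. We have
$$\pk{\sqrt\epsilon\,\xi<-\zeta/\sqrt\ell}\le e^{-m/(2\zeta^2)}=(o(1))^m .$$
Outside this event, $S_iY_i^0\le y_k$ implies $S_i\hat X_i\le y_k'$, where $y_k'=(y_k+\zeta/\sqrt\ell)/\sqrt{1-\epsilon}=y_k+o(a_k)$. By \eqref{tail}, $G(y_k')^{|I_k|}\to e^{-\tau}$. The variables $S_i\hat X_i$ are independent, so the first bound follows.

{\it Step 3: the second bound in \eqref{two}.} Put $\theta=\ell^{-1/2}$ and $Y_i=\sqrt{1-\theta}\,X_i+\sqrt\theta\,\hat X_i$. On far pairs the correlations of $(X_i)$ and $(Y_i)$ differ by at most $\theta\epsilon$. Inclusion--exclusion and \eqref{blocks}, used in both directions, give
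$$\Bigl|\mathbb P\Bigl(\bigcap_{k\in\mathcal K}E_k^c\Bigr)-\mathbb P\Bigl(\bigcap_{k\in\mathcal K}E_k(Y)^c\Bigr)\Bigr|\le C2^m(\ell mn^{-\alpha}+\ell m^2\theta\epsilon)=O(\ell^{-1/3}).$$
Let $g_k(z)=\mathbb P\bigl(S(\sqrt{1-\theta}\,z+\sqrt\theta\,\xi)>y_k\bigr)$. Then $\E g_k(X)=\oG(y_k)\sim\tau/k$. Inequality \eqref{pair}, with $T=y_k/S$ and $r=1-\theta$, shows that $\E g_k^2(X)=o(1/k)$. Thus $f_k=e^{-\tau}g_k+g_k^2$ takes values in $[0,2]$ and satisfies $|I_k|\,\E f_k(X)\to\tau e^{-\tau}$.

Given $(X_i)$, the events $E_k(Y)^c$, $k\in\mathcal K$, are independent, with probabilities
$$1-\prod_{i\in I_k}\bigl(1-g_k(X_i)\bigr)\le1-\exp\Bigl(-\sum_{i\in I_k}g_k(X_i)\Bigr)+\sum_{i\in I_k}g_k^2(X_i)\le c_0+\sum_{i\in I_k}f_k(X_i).$$
Here $c_0=1-(1+\tau)e^{-\tau}>0$, and we bounded $1-e^{-z}$ by its tangent at $\tau$. Expand the product of the right-hand sides over $k\in\mathcal K$. Each term involves at most one $X_i$ from each block, so \eqref{holder} applies with $p=1+m\epsilon$. Moreover,
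$$\bigl(\E f_k^p(X)\bigr)^{1/p}\le\E f_k(X)\Bigl(\frac2{\E f_k(X)}\Bigr)^{1-1/p}\le(Cn)^{m\epsilon}\,\E f_k(X)=(1+o(1))\E f_k(X).$$
Summing the terms again, we obtain
$$\mathbb P\Bigl(\bigcap_{k\in\mathcal K}E_k(Y)^c\Bigr)\le(c_0+\tau e^{-\tau}+o(1))^m=(1-e^{-\tau}+o(1))^m .$$
This completes the proof of \eqref{two}. \QED

\proofof{Theorem \ref{th3}}
i) If $|\rho(h)|=1$ for some $h\ge1$, then $|\rho(jh)|=1$ for all $j$. As $\rho(n)\to0$, it follows that $\sup_{h\ge1}|\rho(h)|<1$. By \eqref{triple}, Lemma \ref{lem3} applies with $\rho_n=\rho$. For $\beta>1$ the Borel--Cantelli lemma gives $A_n(x)\to\Lambda(x)$ almost surely along $n=\lceil\exp(\beta^j)\rceil$, $j\ge1$. Since $A_n(x)\ln n$ is non-decreasing in $n$, all limit points of $A_n(x)$ lie almost surely in $[\Lambda(x)/\beta,\beta\Lambda(x)]$. Let $\beta\downarrow1$ along a sequence.

ii) Put $n_k=4^{k!}$, $\ell_k=\ln n_k$ and $d_k=c/(2\ell_k\ln k)$. Choose $k_0\ge2$ with $d=\sum_{k\ge k_0}d_k\le1/2$. Let $Y^{(k)}$, $k\ge k_0$, be independent ssGs with correlation functions $(1-|h|/n_k^2)^+$, and let $(\hat X_i)$ be an iid $N(0,1)$ sequence independent of them. Define
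$$X_i=\sqrt{1-d}\,\hat X_i+\sum_{k\ge k_0}\sqrt{d_k}\,Y_i^{(k)} .$$
This is an ssGs with non-negative, non-increasing $\rho$. For $n_{k-1}^2\le h<n_k^2$ we have $\rho(h)\le\sum_{j\ge k}d_j\sim d_k$ and $\ln h\,\ln\ln\ln h\le(2+o(1))\ell_k\ln k$. So $\rho$ satisfies the stated bound.

Write
$$X_i=s_kX_i^{(k)}+\sum_{j\ge k}\sqrt{d_j}\,Y_i^{(j)},\qquad s_k=\Bigl(1-\sum_{j\ge k}d_j\Bigr)^{1/2}\le1 .$$
Then $X^{(k)}$ is an ssGs whose correlations at non-zero lags lie in $[0,1/2]$ and vanish from lag $n_{k-1}^2=n_k^{2/k}$ on. Let $A_n^{(k)}$ be the logarithmic average computed from $S_iX_i^{(k)}$. Put $x'=x+\sqrt c/5$ and
$$B_k=\tfrac12A^{(k)}_{\sqrt{n_k}}(x)+A^{(k)}_{n_k}(x')-\tfrac12A^{(k)}_{\sqrt{n_k}}(x').$$
Thus $B_k$ is the logarithmic average up to $n_k$ in which $x$ is used up to time $\sqrt{n_k}$ and $x'$ afterwards. By Lemma \ref{lem3}, $B_k\to\Lambda(x)+2\delta$ in probability, where $\delta=(\Lambda(x')-\Lambda(x))/4>0$.

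Let $\xi_k=Y_1^{(k)}$, and consider the events $H_k=\{B_k>\Lambda(x)+\delta\}$ and $D_k=\{\xi_k\le-\sqrt{2\ln k}\}$. Let $\mathcal F_k$ be generated by $(S_i)$, $(\hat X_i)$ and $Y^{(j)}$, $j\le k$. Then $H_k\in\mathcal F_{k-1}$, while $D_k\in\mathcal F_k$ is independent of $\mathcal F_{k-1}$. Since $\sum_k\pk{D_k}=\infty$ and $\pk{H_k}\to1$, the ratio of $\sum_{k\le N}\pk{D_k}\I(H_k)$ to $\sum_{k\le N}\pk{D_k}$ tends to 1 in mean. Hence $\sum_k\pk{D_k}\I(H_k)=\infty$ almost surely. By L\'evy's conditional Borel--Cantelli lemma, $D_k\cap H_k$ occurs infinitely often almost surely.

For $i\le n_k$ the variance of $Y_i^{(k)}-\xi_k$ is at most $2/n_k$. By the Borel--Cantelli lemma, almost surely for all large $k$
$$|\xi_k|\le2\sqrt{\ln k},\qquad\max_{i\le n_k}|Y_i^{(k)}-\xi_k|\le1,\qquad M_{n_k}\le2\sqrt{\ell_k}.$$
Let $k$ be large and suppose that $D_k$ occurs. Then for all $i\le n_k$
$$\sum_{j\ge k}\sqrt{d_j}\,Y_i^{(j)}\le-\sqrt{c/\ell_k}+\sqrt{d_k}+\sum_{j>k}\sqrt{d_j}\,(1+2\sqrt{\ln j})\le-\tfrac12\sqrt{c/\ell_k}.$$
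Whenever $X_i>0$, this gives
$$X_i^{(k)}\ge X_i+\tfrac12\sqrt{c/\ell_k}\ge X_i\Bigl(1+\frac{\sqrt c}{4\ell_k}\Bigr).$$
Let $i\le j\le n_k$ and $a_jx+b_j>0$, which excludes only a fixed finite set of $j$. Then $S_iX_i>a_jx+b_j$ implies $S_iX_i^{(k)}>a_jx+b_j$. For $j>\sqrt{n_k}$ it even implies $S_iX_i^{(k)}>a_jx'+b_j$, because $(a_jx+b_j)/a_j\sim2\ln j\ge\ell_k$. Consequently $A_{n_k}(x)\ge B_k-O(1/\ell_k)$. Along the infinitely many $k$ for which $D_k\cap H_k$ occurs, we conclude that $\limsup_nA_n(x)\ge\Lambda(x)+\delta$. \QED

\end{document}
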